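# Worst-Case Convergence Time of Event-Triggered Mass Summation: Factorial on Digraphs, Polynomial on Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the deterministic event-triggered mass summation algorithm of Rikos and Hadjicostis takes to compute an exact average. On strongly connected digraphs with $n$ nodes, its worst-case convergence time is $\Theta((n-1)!)$. In particular, the stated bound of $n^5$ steps fails for $n=9$. On strongly connected balanced digraphs with $m$ edges and diameter $D$, the unmodified algorithm converges within $3mn$ steps, and also within $O(mD\log(2n/D))$ steps. We then construct dense undirected graphs, with diameters up to order $n^{2/5}$, on which suitable edge orders and initial values force $\Omega(mD)$ steps. The second upper bound is therefore optimal in this range up to a logarithmic factor. As a function of $n$ alone, the worst case on undirected graphs lies between $\Omega(n^{12/5})$ and $O(n^3)$.

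## I. INTRODUCTION

Many coordination tasks require the agents of a network to learn the average of their initial values. Limited bandwidth and memory have led to protocols that work only with integers [1], [2], and limited energy favors protocols in which agents transmit only when an event occurs.

Rikos and Hadjicostis [3] gave a simple deterministic protocol with both features. Each node adds up the integer pairs, or *masses*, that it receives. It forwards the sum, in round-robin fashion, when the sum is at least as large as the last one it forwarded. Proposition 3 of [3] states that every node holds the exact average after at most $n^5$ steps on any strongly connected digraph. The extended version [4] argues in windows of $m^2$ steps and states the bound $nm^2$. Later work adds transmission stopping [5]. We know of no earlier lower-bound analysis of the protocol.

Round-robin forwarding without merging is the rotor-router model [6], [7]. On undirected graphs, a single rotor walk has worst-case cover time $\Theta(mD)$ [8], [9]; several walks in parallel are studied in [10]. On digraphs, rotor orbits can be exponentially long (see [11]), and the stationary probabilities of a random walk can differ by a factor of order $(n-1)!$ [12]. These results do not determine the running time of mass summation, whose walkers merge and block one another.

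In this paper we establish three results about the algorithm of [3].

1. On strongly connected digraphs, the worst case is $\Theta((n-1)!)$ steps (Proposition 1). The polynomial bounds above are thus false in general.
2. On strongly connected balanced digraphs, which include connected undirected graphs, $\min\{3mn,\ 73mD\log_2(2n/D)\}$ steps suffice (Proposition 2). For this class, the bound $nm^2$ improves by a factor of order at least $m$.
3. Some dense undirected graphs, with $D$ up to order $n^{2/5}$, require $mD/16$ steps (Proposition 3).

The lower bounds are for worst-case edge orders and initial values. They concern this algorithm, and not averaging in general, which is possible in linear time with larger messages [13].

## II. PRELIMINARIES

The network is a static, strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ without self-edges or parallel edges. It has $n\ge2$ nodes, $m$ edges and diameter $D$. The out-degree of node $v$ is $d_v$.

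The digraph is *balanced* if every node has equal in-degree and out-degree. In that case, equally many edges enter and leave any set of nodes. An undirected graph is viewed as a balanced digraph with two opposite edges per link.

Each node has a fixed order on its outgoing edges, which its successive transmissions use cyclically. The *pointer* of a node at step $k$ is the edge used by its latest transmission up to and including step $k$.

A *mass* is a pair of integers $(z,y)$ with $z\geq1$. Masses are added componentwise and compared lexicographically, first by $z$ and then by $y$.

## III. PROBLEM FORMULATION

Node $v$ has an initial value $y_v\in\mathbb Z$, and $q=\frac1n\sum_v y_v$. The node keeps a *state* $s_v[k]=(z^s_v[k],y^s_v[k])$ and may also store a mass. Algorithm 2 of [3] operates as follows.

**Initialization (step 0).** Node $v$ sets $s_v[0]=(1,y_v)$ and transmits this mass on its first edge.

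**Iteration (step $k\ge1$).** Node $v$ adds the messages sent to it at step $k-1$ to its stored mass. If the sum is at least $s_v[k-1]$, the node adopts the sum as its state and transmits it on its next edge, retaining no mass. Otherwise it keeps its state and stores the sum.

The *convergence time* $T$ is the first step from which $y^s_v[k]/z^s_v[k]=q$ holds at every node forever. Our aim is to bound its worst case.

Let $a[k]$ be the number of messages sent at step $k$, and let $M[k]=\max_v s_v[k]$. We use the following immediate facts without further mention.

- States never decrease. A transmitted mass equals the sender's new state, and a stored mass is smaller than its holder's state.
- After receiving a message of mass $\mu$, a node has state at least $\mu$.
- At a step $k\ge 1$, a node transmits only if it receives. Its *loss*, the number of messages received minus the number sent, is therefore nonnegative. The losses at step $k$ sum to $a[k-1]-a[k]$, so $a[k]$ is nonincreasing.

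The network is *settled* at step $k$ if all states are equal and no mass is stored. The messages then have equal masses summing to $(n,nq)$, and every later state is a sum of copies of this mass. Hence $T\le k$.

Our first lemma shows that the trigger maintains the cycle condition which characterizes recurrent rotor configurations [11, Theorem 2.4]. Its proof adapts the last-exit argument of [7], [11].

**Lemma 1.** *At any step $k$, following pointers from any node leads, through nondecreasing states, to a node that transmits at step $k$. In particular, a message of mass $M[k]$ is sent at step $k$.*

*Proof.* If $v$ does not transmit at step $k$, its last message has been received. The node to which it points therefore has state at least $s_v[k]$.

If the walk never meets a transmitting node, it enters a cycle on which all states equal some $\mu$. Take a node of this cycle whose last transmission is the latest, say at step $t<k$. Its successor received $\mu$ at step $t+1$ while having state at most $\mu$, and so transmitted at step $t+1$. This is a contradiction. ∎

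Call an interval of steps $(k,k']$ a *round* if there is $k''\in[k,k')$ such that all states at step $k''$ are at least $M[k]$ and every node receives a message in $(k'',k']$.

**Lemma 2.** *If $(k_0,k_1]$, $(k_1,k_2]$ and $(k_2,k_3]$ are rounds, then the network is settled at step $k_2$, or $a[k_3]\le a[k_0]/2$.*

*Proof.* At the end of a round $(k,k']$, every mass, stored or transmitted, contains as a summand a message received in $(k'',k']$. It is therefore at least $M[k]$.

Mark the $a[k_0]$ messages sent at step $k_0$. Every later message contains a marked one, and hence so does every mass present at step $k_1$. All these masses are at most $M[k_1]$.

At step $k_2$, all states and masses are at least $M[k_1]$. If $M[k_2]=M[k_1]$, all states are equal and no mass can be stored, so the network is settled. Otherwise, every mass at step $k_3$ exceeds $M[k_1]$. It is then a sum of at least two masses present at step $k_1$, and contains two marked messages. ∎

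## IV. CONVERGENCE TIME ON GENERAL DIGRAPHS

We begin with a digraph of a type known to make random walks slow (compare [12]).

**Example 1.** Take nodes $v_1,\dots,v_n$ with $y_{v_i}=i$. For $i<n$, node $v_i$ has edges to $v_{i+1},v_1,\dots,v_{i-1}$, in this order. Node $v_n$ has a single edge, to $v_1$.

At step 1, every node other than $v_1$ receives a smaller value than its own and stores it. One message remains, and by Lemma 1 it is never stored. Until it reaches $v_n$, that node has ratio $n\neq q$.

Consider its walk from $v_1$ to its first arrival at $v_n$. The last departure from each $v_i$ goes to $v_{i+1}$. So $v_i$ uses each of its $i$ edges the same number of times, say $x_i$. Put $X_i=x_i+\dots+x_{n-1}$ and $X_n=0$. The walk leaves $\{v_1,\dots,v_i\}$ once more often than it enters, so
$$x_i=1+iX_{i+1},\qquad X_i=1+(i+1)X_{i+1}.$$
Its length is $\sum_i ix_i=\sum_iX_i\ge X_1\ge (n-1)!$. For $n=9$ the values are as follows.

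| $i$ | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|
| $X_i$ | 1 | 9 | 64 | 385 | 1926 | 7705 | 23116 | 46233 |

Thus $T>79439$, whereas $n^5=59049$ and $nm^2=12321$.

We now show that no digraph is worse by more than a constant factor.

**Lemma 3.** *Let $n\ge5$, let $W$ be a set of one or two nodes, and let $\mathcal M$ be the set of messages of mass at least $\mu$ sent during an interval of steps. If no message of $\mathcal M$ is sent by or to a node of $W$, then $|\mathcal M|<18\,(n-|W|)!$.*

*Proof.* If a node receives a message of $\mathcal M$ during the interval and transmits, its transmission is in $\mathcal M$. So, at each step, the number of $\mathcal M$-messages it receives exceeds the number it sends by at most its loss. All losses in the interval, together with the messages sent at its last step, number at most $n$. Hence, for every set $S$ of nodes,
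$$\#\{\mathcal M\text{-messages entering }S\}\le\#\{\mathcal M\text{-messages leaving }S\}+n. \tag{1}$$

A node's transmissions in $\mathcal M$ are consecutive, so their counts on its outgoing edges differ by at most one. Let $\nu=n-|W|\ge3$. List the nodes outside $W$ as $u_1,\dots,u_\nu$ so that their largest edge counts satisfy $\rho_1\le\dots\le\rho_\nu$. Put $R_i=\rho_1+\dots+\rho_i$. Some edge enters $W$ and has count zero, so $\rho_1\le1$.

For $1\le i<\nu$, at most $(\nu-i)R_i$ messages of $\mathcal M$ leave $S_i=W\cup\{u_1,\dots,u_i\}$. By (1), at most $(\nu-i)R_i+n$ enter it. Some edge enters $S_i$, and its count is at least $\rho_{i+1}-1$. Therefore $R_i\le B_i$ for all $i$, where
$$B_1=1,\qquad B_{i+1}=(\nu-i+1)B_i+n+1 .$$
Multiply the recurrence by $(\nu-i)!$ and sum. Since $n+1\le2\nu$, we get
$$(\nu-i+1)!\,B_i\le \nu!+(n+1)\sum_{t=1}^{\nu-1}t!\le5\,\nu!.$$

At most $\sum_i(\nu-i)\rho_i=\sum_{i<\nu}R_i$ messages go from a lower to a higher index. Those going from a higher index to $u_i$ enter $S_i$, so they number at most $B_{i+1}$. Hence $|\mathcal M|\le2\sum_iB_i\le10(e-1)\nu!<18\,\nu!$. ∎

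**Proposition 1.** *For $n\ge5$, the maximum of $T$ over all strongly connected digraphs with $n$ nodes, all edge orders and all initial values lies between $(n-1)!$ and $792\,(n-1)!$.*

*Proof.* Example 1 gives the lower bound.

For the upper bound, fix $k_0$ and put $A=a[k_0]$. We bound the length of a round starting at $k\geq k_0$, assuming that $a$ stays above $A/2$. Call a message *large* if its mass is at least $M[k]$.

By Lemma 1, a large message is sent at every step. Lemma 3 with $|W|=2$ shows that, after $18(n-2)!+1$ steps, at most one node has state below $M[k]$.

From then on, at least $\max\{1,a-1\}>A/4$ large messages are sent per step. Lemma 3 with $|W|=1$ shows that all states are at least $M[k]$ after $\lceil72(n-1)!/A\rceil+1$ further steps.

All messages are now large. A node that receives nothing sends nothing, so by Lemma 3 every node receives within another $\lceil36(n-1)!/A\rceil+1$ steps.

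Since $A\le n$ and $n\ge5$, the round takes at most
$$18(n-2)!+108(n-1)!/A+5\le132\,(n-1)!/A$$
steps. By Lemma 2, within $396(n-1)!/A$ steps of $k_0$ the network settles or $a$ falls to at most $A/2$.

Repeat this argument from $k_0=0$. The successive values of $A$ are at least 1, and each is at most half the previous one. Their reciprocals therefore sum to at most 2. ∎

## V. CONVERGENCE TIME ON BALANCED DIGRAPHS

Throughout this section the digraph is balanced. We need a version, for several messages, of the Euler tour property of rotor walks [6]–[8].

Let $\mathcal M$ be either the set of all messages or the set of all messages of one given mass. In both cases, a node's transmissions in $\mathcal M$ are consecutive. Its *$\mathcal M$-pointer* is the edge used by its latest such transmission, if there is one. A node is *anchored* at step $k$ if following $\mathcal M$-pointers from it leads to a node that sends an $\mathcal M$-message at step $k$.

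**Lemma 4.** *Suppose that, at every step in $(k,k+m]$, every node sends as many $\mathcal M$-messages as it receives. Then every outgoing edge of every node anchored at step $k$ delivers an $\mathcal M$-message during $(k,k+m]$.*

*Proof.* Assume that some node is anchored. Call an edge *used by step $t$* if an $\mathcal M$-message is sent on it during $[k,t]$. Some edge is used by step $k$, so there is $t\in[k,k+m)$ such that no new edge is used at step $t+1$. Fix this $t$, and let $W$ be the set of nodes with an unused outgoing edge.

A node of $W$ has not completed a cycle of its order. Its $\mathcal M$-messages in $[k,t+1]$ therefore use distinct edges, and it sends none at step $t+1$. Let $\xi$ be the number of nodes of $W$ that send one at step $k$.

During $(k,t+1]$, the number of $\mathcal M$-messages sent by nodes of $W$ is the number of used edges with tail in $W$, minus $\xi$. The number they receive is at least the number of used edges with head in $W$. These two message counts are equal, so
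$$\#\{\text{used edges entering }W\}+\xi\le\#\{\text{used edges leaving }W\}.$$
Every edge entering $W$ is used, because its tail is outside $W$. By balance, $\xi=0$ and every edge leaving $W$ is used.

Now take $v\in W$ with an $\mathcal M$-pointer at step $k$. Since $\xi=0$, this edge would be the last of $v$'s edges to become used. It is thus unused, and so it leads to a node of $W$. Pointers from $W$ stay in $W$, where no $\mathcal M$-message is sent at step $k$. Hence no node of $W$ is anchored. ∎

**Lemma 5.** *If $a[k+3m]=a[k]$, the network is settled at step $k+2m$.*

*Proof.* All losses in $(k,k+3m]$ vanish. In this interval a node receives at most one message per step, and transmits whenever it receives. By Lemmas 1 and 4, every node transmits in $(k,k+m]$ and again in $(k+m,k+2m]$. So nothing is stored during $[k+m,k+3m]$, and messages are forwarded unchanged.

Let $\mu$ be the smallest mass sent at step $k+m$. At step $k+2m$, all states are at least $\mu$, and some state equals $\mu$. If the states are not all equal, some edge leads from a node $v$ of state $\mu$ to a node of larger state.

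Let $\mathcal M$ be the set of messages of mass $\mu$. Node $v$ sent one after step $k+m$. Each such message is forwarded one step later, so the times of the latest $\mathcal M$-transmissions increase strictly along the $\mathcal M$-pointers from $v$, until they reach $k+2m$. Thus $v$ is anchored at step $k+2m$.

By Lemma 4, a message of mass $\mu$ reaches the node of larger state by step $k+3m$. It is stored there, a contradiction. ∎

**Proposition 2.** *On a strongly connected balanced digraph, for all edge orders and initial values,*
$$T\le k+3m\,a[k]\quad\text{for every }k\ge0. \tag{2}$$
*Moreover, $T\le\min\{3mn,\ 73\,mD\log_2(2n/D)\}$.*

*Proof.* Since $a\ge1$, it decreases at most $a[k]-1$ times after step $k$. Among $a[k]$ consecutive windows of length $3m$, one has no decrease. Lemma 5 gives (2), and $k=0$ gives $T\le3mn$.

For the last bound, fix $k_0$ and put $A=a[k_0]$. We show that, within $70mD$ steps, the network settles or $a$ falls to at most $A/2$. Let $\rho_v[k]$ be the number of transmissions of $v$ in $(k_0,k]$, divided by $d_v$ and rounded down. Each outgoing edge of $v$ carries $\rho_v$ or $\rho_v+1$ of these messages.

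*Adjacent nodes have close counts.* Let $S=\{v:\rho_v[k]\ge h\}$. Edges leaving $S$ carry at least $h$ messages, and the equally numerous edges entering $S$ carry at most $h$. The net number of messages leaving $S$ is at most $A$, because each transmission requires a reception. So every edge crossing the cut has a count within $A$ of $h$.

For an edge from $u$ to $v$, take $h=\rho_v+1$ if $\rho_u>\rho_v$, and $h=\rho_v$ if $\rho_u<\rho_v$. This gives
$$|\rho_u[k]-\rho_v[k]|\le A+1\le2A. \tag{3}$$
Any two counts thus differ by at most $2AD$. In particular, $\rho=\min_v\rho_v$ tends to infinity, in increments of at most one.

*Rounds are short.* Let $k$ be the first step with $\rho=h$. Let $u_0,u_1,\dots$ be a shortest path from a node of state $M[k]$ to an arbitrary node. We claim that $u_i$ has state at least $M[k]$ at some step, not before $k$, at which $\rho_{u_i}\le h+2AD+5Ai$.

This holds for $i=0$. Once $\rho_{u_i}$ has grown by two from such a step, $u_i$ has used all its edges. One step later $u_{i+1}$ has state at least $M[k]$, and by (3) the bound on the count has grown by at most $2+2A+1\le5A$. This proves the claim.

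So all states are at least $M[k]$ when $\rho$ first equals $h+8AD$. All counts are then at most $h+10AD$. Every node therefore transmits, and hence receives, again by the time $\rho=h+11AD$. This completes a round.

If $a[k_0+70mD]>A/2$, more than $35AmD$ messages have been sent since $k_0$. Some count is then at least $35AD$, and so $\rho\ge33AD$. Three rounds have been completed, and by Lemma 2 the network has settled.

After $\lceil\log_2(n/D)\rceil$ such periods, the network has settled or $a\le D$. By (2),
$$T\le70mD\lceil\log_2(n/D)\rceil+3mD\le73mD\log_2(2n/D).\qquad∎$$

**Remark 1.** By (2), once a single message remains, the algorithm converges within $3m$ steps. The $\Omega(mD)$ lower bound for one rotor walk [9] therefore does not carry over. An execution of length $\Omega(mD)$ must keep $\Omega(D)$ messages moving for a long time without merging them.

## VI. A LOWER BOUND ON UNDIRECTED GRAPHS

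**Proposition 3.** *Let $n_0$ and $D_0$ be integers with $48\le D_0\le n_0^{2/5}$. There is a connected undirected graph with*
$$n_0/2\le n\le n_0,\qquad D_0/2\le D\le D_0,\qquad m\ge n^2/5,$$
*together with edge orders and integer initial values, for which $T\ge mD/16$. In particular, the worst-case convergence time on connected undirected graphs with at most $n$ nodes is $\Omega(n^{12/5})$.*

The graph has two dense parts joined by a corridor. Many equal light masses circulate in one part, and one heavy mass circulates in the other. The heavy mass enters the corridor once every $\Theta(m)$ steps. Between its visits, the light masses reverse the corridor's pointers, so that it is turned back. Each visit costs only one light mass. A congruence keeps the light masses from meeting one another.

### A. Construction

Choose integers $N\ge4$ and $b\ge30N^{3/2}$ with $b\equiv1\pmod{6N}$. Set
$$Q=6N,\quad \ell=Q+4,\quad \sigma=\lceil\sqrt Q\rceil+1,\quad r=N(b-1),\quad H=10r^2 .$$
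Then $Q$ divides $r$ and $H$. Using $\ell\le7N$ and $\sigma+1\le4\sqrt N$, we have
$$b\ge60N,\qquad \ell(\sigma+1)+3\le b,\qquad(\ell+1)Q\le r. \tag{4}$$

**Blocks.** A *block* with $g$ nodes and even *length* $\lambda$, attached at a node $u_0$, is a path $u_0,u_1,\dots,u_g$ with extra links among $u_1,\dots,u_g$, making $\lambda/2$ links in total. Extra links at $u_1$ are added first. Such a block exists when $2g\le\lambda\le g(g-1)+2$, which holds for all blocks below.

For $i\ge1$, the first edge of $u_i$ leads to $u_{i-1}$; the rest of its order is arbitrary. The initial values of $u_1,u_2,\dots$ decrease in steps of one from a given *top value*. A *leaf* is a block with $g=1$, $\lambda=2$ and value 0.

The following is the usual Euler tour argument [6], [7].

**Lemma 6.** *Suppose that each $u_i$, $i\geq 1$, points to $u_{i-1}$, and that a message is sent into the block. If it is never stored and no other message moves in the block, it returns to $u_0$ after exactly $\lambda$ steps. It visits every node of the block and restores their pointers.*

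*Proof.* No edge is repeated before the return. Indeed, a first repetition at a node of degree $d$ requires $d+1$ arrivals, and hence an earlier repetition. So the message returns.

When $u_i$ uses its edge to $u_{i-1}$, it has used all its outgoing edges. It has therefore received on all its incoming edges, including the one from $u_{i+1}$. By induction from $i=1$, every edge is used exactly once. ∎

**Ring.** Take a complete bipartite graph between *hubs* $h_j$ and *relays* $p_j$, with $j\in\mathbb Z_r$. The orders are
$$p_j:\ h_j,h_{j+1},h_{j+2},\dots\qquad\qquad h_j:\ p_{j+1},p_j,p_{j-1},\dots$$
Hub $h_0$ has one more edge, to the node $c_1$ defined below. This edge is inserted in third place in its order.

Cut the sequence $h_0,p_1,h_1,p_2,\dots,h_{r-1},p_0$ into $N$ segments, beginning at $h_0,h_b,\dots,h_{(N-1)b}$. Each of the first $N-1$ segments gets the values $1,\dots,2b$ in order. The last has $2(b-N)$ nodes and gets the values $2N+1,\dots,2b$.

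**Corridor.** Add a path $h_0,c_1,\dots,c_\ell,w$, and write $c_0=h_0$ and $c_{\ell+1}=w$. The new path nodes have value 0. Attach the following blocks.

- At each $c_x$, $1\le x\le\ell$, attach a block $B_x$ with $\sigma$ nodes and top value $-x$. Its length is $Q-4$ for $x\le2$ and $Q-2$ otherwise.
- At each of $c_1$ and $c_2$, attach a leaf.
- At $c_1$, attach a block $R$ with $2N+1$ nodes, length $Q-2$ and top value $2N+1$.
- At $w$, attach $2b$ leaves and a block $B_w$ with $4r$ nodes, length $H-4b$ and top value 0.

The orders, beginning with the edge used at step 0, are as follows.

| Node | Order |
|---|---|
| $c_1$ | leaf, $B_1$, $c_2$, $R$, $h_0$ |
| $c_2$ | $c_3$, $c_1$, leaf, $B_2$ |
| $c_x$, $3\le x\le\ell$ | $c_{x+1}$, $c_{x-1}$, $B_x$ |
| $w$ | the $2b$ leaves, $B_w$, $c_\ell$ |

Every node is within distance $2N+1$ of the path from $h_0$ to $w$. Counting nodes and edges, and using (4), gives
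$$6r\le n\le7r,\qquad m=12r^2+(\ell+1)Q\le13r^2,\qquad 6N+6\le D\le12N. \tag{5}$$

We say that $c_x$ *points left* or *right* when it points to $c_{x-1}$ or $c_{x+1}$, respectively. By Lemma 6, a lone message that is never stored obeys these rules.

- At a node pointing left, it makes a *detour* of $Q-2$ steps and leaves to the right.
- At a node $c_x$ pointing right, with $x\ge2$, it leaves to the left at once.
- At $c_1$ pointing right, it tours $R$ for $Q-2$ steps and leaves to the left.

### B. The first steps

**In the blocks.** At step 1, block nodes store whatever they receive, with two exceptions. The leaf of $c_1$ and the first leaf of $w$ send their messages back.

**In the corridor.** At step 1, node $c_1$ sends $(3,2N)$ into $B_1$, and each $c_x$ with $2\le x\le\ell$ sends $(2,-x)$ to the left. At step 2, node $c_1$ receives $(3,-2)$ in total, and each $c_x$ with $2\le x<\ell$ receives $(2,-x-1)$. All these masses are stored.

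Nodes $c_2,\dots,c_\ell$ now point left. The message in $B_1$ therefore sweeps to the right, making every detour. It leaves $c_1$ for $c_2$ before step $Q$ and reaches $w$ before step $r$. It collects everything stored at $c_1,\dots,c_\ell$ and in their blocks other than $R$. By (4), the states it leaves behind have $z\le b$. It leaves all of $c_1,\dots,c_\ell$ pointing right.

**At $w$.** At step 1, node $w$ transmits a mass with $z=2b+2$. We call this message *heavy*. It remains the largest mass throughout the period we consider, so it is never stored. The sweeping message, and the one returned by the first leaf, stop at $w$ and are absorbed by it. The heavy message first leaves $w$ for $c_\ell$ at step $\tau_1=H-1$.

**In the ring.** At step 1, each node receives the value of its predecessor in the sequence above. Only the $N$ hubs that begin a segment transmit. We call these messages *tokens*.

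The token starting at $h_j$ follows $h_j,p_j,h_{j+1},p_{j+1},\dots$ to the beginning of the next segment. It collects the values of its own segment except the last two, together with the last two values of the preceding segment. Every segment ends with the values $2b-1,2b$. So at step $2b+1$ nothing is stored in the ring, and each of the first $N-1$ tokens has mass
$$\Lambda=(2b,\ 1+2+\dots+2b).$$

The last token reaches $h_0$ at step $2(b-N)+1$ and is sent to $c_1$. It has $z=2(b-N)>b$, so it is not stored. It tours $R$, collects the values $1,\dots,2N$, and returns to $h_0$ after $Q$ steps with mass $\Lambda$.

### C. The tokens

An *excursion* starts whenever $h_0$ sends a token to $c_1$. The token either returns to $h_0$ or is *lost*.

**Lemma 7.** *Suppose that, up to some step, every message from $c_1$ to $h_0$ is a token of mass $\Lambda$ returning from an excursion whose duration is a multiple of $Q$ and at most $r$. Then the following hold up to that step.*

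1. *Tokens never meet in the ring and are never stored there.*
2. *Each excursion starts at a step congruent modulo $Q$ to one of $1,-1,\dots,3-2N$.*
3. *If consecutive excursions start at steps $k<k'$, and $u$ tokens remain when the first has ended, then*
$$|k'-k-G_u|\le2r,\qquad\text{where } G_u=2r^2/u\ge100Nr. \tag{6}$$

*Proof.* Say that a relay is *parked* at a hub from the step at which that hub receives its message until a new message is sent to the relay. We claim that, after step 0, each hub sends only to relays parked at it.

Assume this holds so far. The relays that have delivered to $h_j$ are then $p_j$, followed by those to which $h_{j-1}$ has sent after step 0. In order, they are $p_j,p_{j-1},p_{j-2},\dots$, which is also the order in which $h_j$ sends after step 0.

Moreover, after step 0, a hub never sends to relays more often than it has received from them. For $h_0$, this uses the fact that returns from $c_1$ never outnumber excursions. So the next relay in the hub's order is parked there, which proves the claim.

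It follows that a token sent to a relay by $h_j$ reaches $h_{j+1}$ two steps later, and that tokens never meet at a relay.

Give a token at $h_j$ at step $k$ the *phase* $k-2j\bmod Q$. This is well defined because $Q$ divides $r$. It is preserved by moves in the ring and by returning excursions. The initial phases are $1-2bi\equiv1-2i$, for $0\le i<N$. They are distinct, so tokens never meet at a hub. No state in the ring exceeds $\Lambda$, so no token is stored there. This proves 1 and 2.

Between steps $k$ and $k'$, hub $h_0$ sends exactly $r$ messages to relays. Each of the $u$ tokens arrives there at steps $k+\delta,\ k+\delta+2r,\dots$, for some $0<\delta\le2r$. The number of its arrivals before $k'$ is within one of $(k'-k)/(2r)$. Summing over the tokens gives (6). The lower bound on $G_u$ follows from (4). ∎

In particular, excursions never overlap. Say that the corridor has *front* $f$ if $c_1,\dots,c_f$ point left and $c_{f+1},\dots,c_\ell$ point right.

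Suppose the front is $f<\ell$, and the heavy message has not visited $c_1,\dots,c_{f+1}$. An excursion then passes $c_1,\dots,c_f$, is *reflected* at $c_{f+1}$, and returns with its mass unchanged. It lasts
$$1+f(Q-1)+f+(Q-2)+1=(f+1)Q\le r$$
steps and leaves the front at $f+1$. Such excursions satisfy the hypothesis of Lemma 7. Starting from front 0, the $j$-th excursion is reflected at $c_j$.

### D. The heavy message

Let $\tau_i$ be the step at which the heavy message leaves $w$ for $c_\ell$ for the $i$-th time. We call this its $i$-th *visit*.

**Lemma 8.** *Let $1\le i\le N$ and $u=N+1-i$. Exactly $u$ tokens remain before the $i$-th visit, and $\tau_i+\ell-1$ is congruent modulo $Q$ to one of $2,4,\dots,2i$. In this visit the heavy message turns back at a node $c_{f_i}$ with*
$$5u-2\le f_i\le5u+1 .$$
*Exactly one token is lost there, after which the front is 0. Moreover, $H\le\tau_{i+1}-\tau_i\le H+r$.*

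*Proof.* We use induction on $i$. Every returning excursion below is of the kind just described, so Lemma 7 remains applicable. For $i=1$, we have $\tau_1+\ell-1=H+Q+2\equiv2\pmod Q$.

*Position of the front.* Number the excursions from the preceding loss, or from the beginning if $i=1$. Let $t_j$ be the starting step of the $j$-th, computed as if the $i$-th visit did not occur.

For $j\le5u+2$, this excursion would be reflected at $c_j$. Indeed, $5u+2\le\ell$, and for $i\ge2$ all earlier visits turned back at indices at least $5(u+1)-2>5u+2$.

Put $\theta=\tau_i-H$. We claim that
$$\theta\le t_1\le\theta+2G_u+5r. \tag{7}$$
For $i=1$, this follows from $\theta=-1$ and $t_1=2(b-N)+1$.

Say that excursion $j$ *precedes* the visit if it would reach $c_j$ strictly before step $\tau_i+\ell+1-j$. This is the step at which the heavy message would arrive there by moving straight left. An excursion starting before $\tau_i-r$ precedes the visit, and one starting after $\tau_i+r$ does not.

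We show below, as part of the induction, that the lost token belongs to the first excursion that does not precede the visit. For $i\ge2$, the excursion lost in visit $i-1$ therefore started no earlier than $\tau_{i-1}-r$. By (6), it started no later than $\tau_{i-1}+G_{u+1}+3r$. Applying (6) once more, with $\tau_{i-1}\le\theta\le\tau_{i-1}+r$, gives (7).

Since $H=5uG_u$, inequalities (6) and (7) give
$$t_{5u-2}\le\tau_i-G_u+(10u-1)r<\tau_i-r,$$
$$t_{5u+2}\ge\tau_i+G_u-(10u+2)r>\tau_i+r .$$
Let $f+1$ be the first index whose excursion does not precede the visit. Then $3\le5u-2\le f\le5u+1$. We show that $f_i=f$.

*The two messages do not cross.* Excursion $f+1$ would reach $c_{f+1}$ at step $t_{f+1}+1+f(Q-1)$. The heavy message would reach it at step $\tau_i+\ell-f$. The first time minus the second is nonnegative, and is congruent modulo $Q$ to
$$t_{f+1}-(\tau_i+\ell-1).$$
By Lemma 7 and the induction hypothesis, this residue has a representative in $[3-4N,-1]$. As $Q=6N$, the difference is neither 0 nor 1, so it is at least 2.

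The heavy message thus passes $c_{f+1}$ first. It reaches $c_f$ after excursion $f$ has been reflected there, and no later than the step at which excursion $f+1$ would leave $c_f$ to the right.

*The heavy message turns back.* There are two cases for the token of excursion $f+1$.

- It has not reached $c_f$ before the heavy message. Then $c_f$ points left, so the heavy message makes the detour and leaves to the right.
- It reached $c_f$ earlier. Then it is touring $B_f$, or is just returning from it. The next edge of $c_f$ is the right edge, so the heavy message leaves to the right at once. The token completes its tour and restores the pointers of $B_f$.

In both cases the state of $c_f$ now exceeds $\Lambda$. When the token arrives there, it is stored or absorbed by the heavy message. It leaves $c_1,\dots,c_{f-1}$ pointing right, with states at most $\Lambda$ and nothing stored.

The heavy message returns to $w$, making the detours at $c_{f+1},\dots,c_\ell$, and leaves $c_f,\dots,c_\ell$ pointing right. The visit lasts $(\ell+1-f)Q\le r$ steps in the first case, and $Q-2$ fewer in the second. By (6), it ends before the excursion following the lost one starts, and the front is then 0.

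The heavy message next spends $H$ steps in the blocks of $w$. Hence $\tau_{i+1}-\tau_i$ lies in $[H,H+r]$ and is congruent to 0 or 2 modulo $Q$. This completes the induction. ∎

*Proof of Proposition 3.* By Lemma 8, $\tau_N\ge NH-1$, and at that step $h_0$ still has state $\Lambda$, with ratio $b+\frac12$. The values collected by the $N$ tokens have this mean. All other initial values are at most $2N+1$, so $q<b+\frac12$. By (5),
$$T\ge NH=10Nr^2\ge mD/16 .$$

Given $n_0$ and $D_0$, take $N=\lfloor D_0/12\rfloor\ge4$. Let $b$ be the largest integer with $b\equiv1\pmod{6N}$ and $b\le n_0/(7N)$. Since $n_0\ge(12N)^{5/2}\ge498N^{5/2}$, we have $b\ge30N^{3/2}$ and $n_0/8\le r\le n_0/7$. The bounds on $n$, $m$ and $D$ follow from (5). Taking $D_0=\lfloor n_0^{2/5}\rfloor$ gives the last assertion. ∎

**Remark 2.** In this construction $a[2]=N+2$ and $T\ge\frac{10}{13}mN$. So (2) is attained up to a constant factor, for arbitrarily large $a[2]$.

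## VII. CONCLUSIONS

We have shown that event-triggered mass summation has worst-case convergence time $\Theta((n-1)!)$ on strongly connected digraphs. When the digraph is also balanced, the same algorithm needs $O(\min\{mn,\ mD\log(2n/D)\})$ steps. For dense undirected graphs of diameter up to order $n^{2/5}$, this bound can be improved by at most its logarithmic factor.

Two gaps remain for balanced digraphs. We have not determined whether the logarithmic factor is necessary. We have also located the worst-case exponent of $n$ only between $12/5$ and $3$. By (2), an execution of cubic length would have to keep $\Omega(n)$ messages moving for $\Omega(n^3)$ steps.
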